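# The Computational Price of Memory in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On a convex decision set, Lipschitz losses with memory whose memoryless versions are convex can be learned efficiently with $O(\sqrt T)$ regret. This result of Anava, Hazan and Mannor improves on the $O(T^{2/3})$ obtained by playing in blocks. We show that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the improvement does not extend to all problems that are efficiently learnable without memory. We construct convex Lipschitz losses on the unit sphere for which a polynomial-time player has regret $\sqrt T$ without memory, while with memory $2\le m\le T^{2/3}$ the best efficient guarantee is of order $\sqrt m\,T^{2/3}$, even in dimension $T^{\varepsilon}$. The lower bound is unconditional in a gradient-query model, and it holds against a fixed efficient adversary if one-way functions exist. We prove that each complexity assumption is necessary for the corresponding separation. Under the same assumptions, the $T^{2/3}$ barrier also holds for the mean reversion loss of statistical arbitrage, in a specially constructed market with portfolio constraints.

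## 1 Introduction

A loss function has memory if it charges the player for her last $m$ decisions. Every such loss $f_t$ has a memoryless version $g_t(x)=f_t(x,\ldots,x)$. A learner for the $g_t$ can be turned into a learner for the $f_t$ by holding each decision for a long block of rounds. This preserves efficiency, but it degrades regret $\sqrt T$ to $T^{2/3}$.

Anava, Hazan and Mannor [AHM13] removed this overhead when $f_t$ is Lipschitz and both $g_t$ and the decision set are convex. They justify convexity on computational grounds, since an efficient learner must at least be able to minimize $\sum_t g_t$, and they conclude that memory does not change the optimal rate. Their financial application already lies outside the convex setting. There the decision set is the unit sphere, the memoryless problem is tractable through a semidefinite relaxation, and their bound with memory is $O(T^{3/4})$. This suggests a general question. If a problem can be learned efficiently at rate $\sqrt T$ without memory, can it be learned efficiently at that rate with Lipschitz memory?

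The only possible obstacle is computation. In dimension $n$, a lazy version of exponential weights over a grid has regret $O(m^{3/4}\sqrt{nT\log(nT)})$ without any convexity, but it takes exponential time.

We first show that the obstacle is real and that blocking is exactly optimal. For every rational $\alpha\in[0,1)$ we give a problem with efficient memoryless regret $T^\alpha$ on which, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the best efficient guarantee with memory is, up to absolute constants,

$$\Phi_\alpha(m,T)=m^{3/2}\left(T/m^{3/2}\right)^{1/(2-\alpha)},\qquad m\ge 2,\quad T\ge m^{3/2}.$$

In particular $\Phi_{1/2}=\sqrt m\,T^{2/3}$. The horizon may be any polynomial in the dimension, so allowing factors of $\mathrm{poly}(n)$ does not improve the exponent. In one version of the example the decision set is the sphere and the losses are jointly convex, so all three numbered assumptions of [AHM13] hold, with subgradients in place of gradients. In the other, the decision set is the ball and the $g_t$ are smooth but not convex. We also prove the lower bound unconditionally for players limited to value and gradient queries, and against a fixed efficient adversary assuming one-way functions.

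We then show that the assumptions cannot be weakened. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, polynomial-size players attain the statistical bound above on every problem. If one-way functions do not exist, efficient offline minimization suffices to attain it against any fixed efficient adversary, for infinitely many input sizes. Thus either the exponent $1/2$ always carries over, or nothing better than $2/3$ carries over in general.

Finally, we return to the mean reversion loss of [AHM13] and construct a constrained market in which it meets the same barrier.

### 1.1 Related work

Blocking for losses with memory goes back to [MOSW02]. Arora, Dekel and Tewari [ADT12] gave the general conversion from $T^\alpha$ to $T^{1/(2-\alpha)}$ and asked whether it is tight. Lower bounds with exponent $2/3$ are known when the player sees only part of $f_t$ [CDS13, DDKP14]. Blocking is also optimal under a switching budget when the adversary reacts to the player [CYLK20]. Our adversary is oblivious and shows the whole loss.

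In that setting the standard efficient learners have stable versions. These include perturbed leaders [KV05], exponential weights [GVW10], and algorithms for convex losses [AHM15, SK21, AKST23]. The revised version of [AHM13] gives $O(m^{3/4}\sqrt T)$ in the convex case and improves the unconstrained financial application to $\tilde O(\sqrt T)$ in fixed dimension [AHM15]. The lower bound of [KDK23] determines the dependence on $m$ in the convex case, at rate $\sqrt T$. To our knowledge, no computational gap between learning with and without memory was known.

Our construction is related to the one-way sequences of Blum [Blu94] and to the hidden sequence of good experts of Hazan and Koren [HK16]. Both separate online from offline learning, whereas our memoryless online problem must remain easy. Other computational separations concern privacy [BCD24] and tracking [ABH26]. Our use of solved instances as advice follows the student–teacher argument of [KPT91]. The converse results combine the entropy analysis of Thompson sampling [RV16, BS19] with prediction in the absence of one-way functions [IL89, IL90]. Bun et al. [BGH+23] used that absence similarly, for correlated sampling.

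## 2 Efficient learning with memory

The player chooses $x_{2-m},\ldots,x_0\in\mathcal K$ before the game starts. In round $t=1,\ldots,T$ she chooses $x_t$, pays $f_t(x_{t-m+1},\ldots,x_t)$, and is shown $f_t$. The losses are fixed in advance. Her regret is

$$R_T=\sum_{t=1}^T f_t(x_{t-m+1},\ldots,x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T g_t(x).$$

In the *memoryless game* she pays $g_t(x_t)$ instead.

A *problem* is a set of instances. An instance $\pi$ is a string, given to the player in advance. It specifies the dimension $n$ and the memory $m\ge2$ in unary, together with a set of admissible losses, each described by at most $|\pi|$ bits. Any sequence of admissible losses may occur. In Sections 2–4 we require the following.

1. $\mathcal K$ is the unit ball or the unit sphere of $\mathbb R^n$. Points of the sphere are represented as normalized rational vectors.
2. Both $f_t$ and $g_t$ are $1$-Lipschitz in the Euclidean norm.
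3. From $\pi$ and its description, $f_t$ can be evaluated to any number of bits in polynomial time.

A *polynomial-time* player is randomized and runs in time $\mathrm{poly}(|\pi|,T)$. A *polynomial-size* player may also use polynomial advice depending on $|\pi|$ and $T$. A *sampler* is a randomized polynomial-time algorithm that, on input $1^k$, outputs an instance and an admissible sequence, with $n,m,T$ determined by $k$. A player facing a sampler also receives $1^k$.

We write $\kappa=m^{3/2}$ and always assume $T\ge\kappa$. Our algorithms set all initial decisions equal to $x_1$. If the decision changes $S$ times, at most $mS$ windows are nonconstant, and each is within distance $2\sqrt m$ of $(x_t,\ldots,x_t)$. Hence

$$\sum_t f_t(x_{t-m+1},\ldots,x_t)\le\sum_t g_t(x_t)+2\kappa S.\tag{1}$$

### 2.1 Algorithm and analysis

We recall the conversion of [ADT12]. An average of admissible losses need not be admissible, so we sample one loss from each block.

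> **Algorithm 1** Blocking
>
> 1. Input: a memoryless player $\mathcal A$ and a block length $B$.
> 2. For $j=1,\ldots,\lfloor T/B\rfloor$, play the next decision $\xi_j$ of $\mathcal A$ throughout block $j$. Then give $\mathcal A$ the loss $\hat g_j=g_t$ for a uniformly random round $t$ of that block.
> 3. Keep the last decision in any remaining rounds.

**Theorem 2.1** (after [ADT12]). *Suppose $\mathcal A$ has expected memoryless regret at most $CJ^\alpha$ on every admissible sequence of every length $J$, where $0\le\alpha<1$. With a suitable $B$, Algorithm 1 has $\mathbb E R_T\le(2C+6)\Phi_\alpha(m,T)$.*

**Proof.** Let $\tau=(T/\kappa)^{1/(2-\alpha)}\ge1$, so that $\Phi_\alpha=\kappa\tau$. Take $B=\lceil T/\tau\rceil\le2\kappa\tau^{1-\alpha}$ and $J=\lfloor T/B\rfloor\le\tau$. Let $x^*$ minimize $\sum_tg_t$.

Since $\xi_j$ is independent of $\hat g_j$, the expected memoryless regret against $x^*$ in block $j$ equals $B\,\mathbb E[\hat g_j(\xi_j)-\hat g_j(x^*)]$. The remaining rounds add at most $2B$. By (1),

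$$\mathbb ER_T\le BCJ^\alpha+2B+2\kappa J\le(2C+6)\kappa\tau.\qquad\square$$

## 3 A problem on which blocking is optimal

Good decisions will be certificates, called tickets, that are easy to check and hard to find. Each ticket has a level. Each loss reveals one ticket and puts a small penalty on decisions that are not tickets of at least that level. Without memory, the player adopts each new ticket at once. With memory, she must pay either for moving or for staying. A ticket of the top level avoids both costs, but she cannot find one in time.

### 3.1 Problem definition

Fix a rational $\alpha\in[0,1)$. An instance of the problem $\mathcal P_\alpha$ consists of integers $m$, $\ell$ and $d<2^\ell$, and a Boolean circuit $V$. A *ticket of level $i$* is a pair $z=(i,w)$ with $1\le i\le d$, $w\in\{0,1\}^\ell$ and $V(i,w)=1$.

We place pairs on the sphere using a binary code of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time [Spi96]. This gives an absolute rational constant $\rho\in(0,1/2)$ and a map

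$$E:\{0,1\}^{2\ell}\to\{\pm n^{-1/2}\}^n,\qquad n=O(\ell),$$

whose decoder corrects $4\rho^2n$ sign errors. By padding, we take $n$ to be a perfect square.

Every wrong sign contributes at least $1/n$ to $\|x-E(z)\|^2$. So if $\|x-E(z)\|<2\rho$, decoding the signs of $x$ returns $z$. In particular, the open balls of radius $2\rho$ around the codewords are disjoint. We reserve the codeword $o=E(0,0^\ell)$.

Let $\varphi(v)=\max\{0,1-\|v\|^2/\rho^2\}^2$. For a ticket $z$ of level $j$, put

$$\psi_j(x)=\sum_{\text{tickets }z'\text{ of level}\ \ge j}\varphi\big(x-E(z')\big),\qquad u_z(x)=1-\psi_j(x)+\varphi\big(x-o-\tfrac\rho2E(z)\big).$$

The last term lets the player read $z$ from the function itself. With $\gamma=\rho^2/32$ and $\delta=1/\lceil d^{1-\alpha}\rceil$, define

$$g_z(x)=\begin{cases}\gamma\delta\,u_z(x)&\text{if }\mathcal K\text{ is the ball},\\[2pt] \gamma\delta\,u_z(x)+\frac\delta8(\|x\|^2-1)&\text{if }\mathcal K\text{ is the sphere}.\end{cases}$$

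The admissible losses are described by tickets:

$$f_z(x_1,\ldots,x_m)=g_z(x_m)+\tfrac12\Delta(x_1,\ldots,x_m),\qquad \Delta(x_1,\ldots,x_m)=\Big(\sum_{i=1}^m\|x_i-\bar x\|^2\Big)^{1/2},$$

where $\bar x$ is the average of $x_1,\ldots,x_m$. Note that $g_z=\gamma\delta u_z$ on $\mathcal K$ in both versions.

### 3.2 Parameter setting

We record the properties of these losses and the sequences used for the lower bound.

1. **Values.** The bumps in $u_z$ have disjoint supports, so $0\le\psi_j\le1$ and $1-\psi_j\le u_z\le2$. If $z'$ is a ticket of level at least that of $z$, then $u_z(E(z'))=0$. Evaluating $u_z$ takes one decoding and one call to $V$.

2. **Regularity.** We have $\nabla\varphi(v)=-4\rho^{-2}\max\{0,1-\|v\|^2/\rho^2\}\,v$. This gradient is continuous and has norm at most $2/\rho$. Inside the support, the Hessian has eigenvalues in $[-4/\rho^2,8/\rho^2]$. By disjointness, $\psi_j$ and $u_z$ are $(2/\rho)$-Lipschitz and have $(8/\rho^2)$-Lipschitz gradients. Thus $g_z$ is $\frac12$-Lipschitz on the unit ball. The function $\Delta$ is the distance to a subspace, so $f_z$ is $1$-Lipschitz.

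3. **Convexity.** The gradient of $\gamma\delta u_z$ is $(\delta/4)$-Lipschitz. In the sphere version, $g_z$ is therefore convex on $\mathbb R^n$, and $f_z$ is jointly convex.

4. **Hard sequences.** A *chain* is a list of tickets $\zeta_1,\ldots,\zeta_d$ in which $\zeta_j$ has level $j$. Given $m$ and $T$, take $d=\lfloor(T/\kappa)^{1/(2-\alpha)}\rfloor$ and $B=\lfloor T/d\rfloor$. The adversary plays $f_{\zeta_j}$ throughout the $j$-th block of $B$ rounds, and $f_{\zeta_d}$ in any remaining rounds. Since $T/d\ge\kappa d^{1-\alpha}\ge m$,
$$B\ge m,\qquad\delta B\ge\kappa/4,\qquad\kappa d\ge\Phi_\alpha(m,T)/2.\tag{2}$$

We also consider a *query model*. Here the player knows $m,\ell,d$ but receives neither $V$ nor the descriptions of the losses. She may query the value and gradient of any past $g_t$ at any point, and her computation is otherwise unlimited. Since $\Delta$ is known, this gives her the same access to $f_t$.

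### 3.3 Algorithm and analysis

> **Algorithm 2** Follow the highest ticket
>
> 1. Set $x_1=o$.
> 2. For $t=1,\ldots,T$, play $x_t$ and recover the ticket $z_t$ from $\nabla g_t(o)$. Set $x_{t+1}=E(z)$, where $z$ has the highest level among $z_1,\ldots,z_t$.

Recovery is possible because $\nabla u_z(o)=\frac3{2\rho}E(z)$.

**Theorem 3.1.** *On every instance of $\mathcal P_\alpha$ and every admissible sequence, Algorithm 2 has memoryless regret at most $T^\alpha$, for every $T\ge1$. With memory, a polynomial-time player making at most $T$ gradient queries has $\mathbb ER_T\le8\Phi_\alpha(m,T)$. An unbounded player who is given the instance has regret zero.*

**Proof.** All losses are nonnegative on $\mathcal K$. Algorithm 2 pays a positive amount only when the level of $z_t$ exceeds all earlier levels. Its total loss is therefore at most

$$2\gamma\delta\min\{T,d\}\le d^{\alpha-1}\cdot T^\alpha d^{1-\alpha}=T^\alpha.$$

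Theorem 2.1 gives the second claim. The unbounded player finds a ticket of maximum level by exhaustive search and never moves. $\square$

Our main result shows that the second bound cannot be improved.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that the following hold for both versions of $\mathcal P_\alpha$, whenever $m\ge2$ and $T\ge m^{3/2}$. In (b) and (c), $m=m(k)$ and $T=T(k)$ are any polynomially bounded functions computable in time $\mathrm{poly}(k)$.*

*(a) Let $Q+2T\le2^{\ell-2}$. Every player in the query model who makes at most $Q$ queries has $\mathbb ER_T\ge c\,\Phi_\alpha(m,T)$ on some sequence in dimension $O(\ell)$.*

*(b) Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every polynomial-size player and infinitely many $k$, there are an instance of dimension $O(k)$ and a sequence on which $\mathbb ER_T\ge c\,\Phi_\alpha(m,T)$.*

*(c) Suppose one-way functions exist. There is a sampler against which every polynomial-time player has $\mathbb ER_T\ge c\,\Phi_\alpha(m,T)$ for all large $k$. The dimension is bounded by a polynomial in $k$ that does not depend on the functions $m$ and $T$.*

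**Proof.** We use the hard sequences of Section 3.2. Say that the player *anticipates* block $j$ if $\psi_j(x_t)>0$ for some $t\le(j-1)B$. Let $N$ be the number of anticipated blocks. Lemma 3.3 below gives

$$R_T\ge\frac{\gamma\kappa}{16}(d-N).$$

By (2), it suffices to arrange that $\mathbb EN\le d/4$, and then $c=\gamma/64$ works.

For (a), draw $w_1,\ldots,w_d$ independently and uniformly from $\{0,1\}^\ell$, and let $\zeta_i=(i,w_i)$ be the only tickets. Call $\zeta_i$ *revealed* once the first round of block $i$ is over. Count the player's decisions, of which there are at most $2T$, as additional queries. A query is a *hit* if it is at distance less than $\rho$ from $E(\zeta_i)$ for some unrevealed $\zeta_i$.

Consider a simulated run in which every answer is computed with the bumps of the unrevealed tickets deleted. It agrees with the real run up to the first hit. In the simulated run, the unrevealed strings remain uniform given the player's view. Each query is close to at most one codeword, so it is a hit with probability at most $2^{-\ell}$.

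A hit therefore occurs in the real run with probability at most $(Q+2T)2^{-\ell}\le1/4$. Without a hit, $N=0$. Hence $\mathbb EN\le d/4$, and some fixed choice of the $w_i$ attains the regret bound.

For (b) and (c), define a *guesser* to be an algorithm that receives $1^k$, $V$, an index $j$, and $\zeta_1,\ldots,\zeta_{j-1}$. It *succeeds* if it outputs a ticket of level at least $j$. A player yields a guesser: simulate the first $j-1$ blocks, decode every decision, and output a ticket of level at least $j$ if one appears. For a uniformly random $j$, this guesser succeeds with probability at least $\mathbb EN/d$. Lemma 3.4 below provides chains for which that probability is at most $1/4$. $\square$

It remains to prove the two lemmas. The first shows that gradual moves and brief visits do not help the player.

**Lemma 3.3.** *On a hard sequence, every sequence of decisions satisfies $R_T\ge\frac{\gamma\kappa}{16}(d-N)$.*

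**Proof.** The point $E(\zeta_d)$ has total loss zero. Writing $\Delta_t=\Delta(x_{t-m+1},\ldots,x_t)$, we get

$$R_T=\sum_t\Big(\gamma\delta\,u_{z_t}(x_t)+\tfrac12\Delta_t\Big),$$

and every term is nonnegative. We show that a block $j$ that is not anticipated contributes at least $\gamma\kappa/16$.

Number the rounds of this block $1,\ldots,B$, and put $M=\sum_{t=1}^B\Delta_t$. Let $a_t=\psi_j(x_t)$, with $a_t=0$ at indices before the first decision. Since the block is not anticipated, $a_t=0$ for all $t\le0$. Let

$$h=\lfloor m/2\rfloor\ge m/3,\qquad W_t=a_{t-h+1}+\cdots+a_t.$$

Fix $1\le t\le B$, and let $\bar x$ be the average of the window ending at $t$. Subtracting $\psi_j(\bar x)$ from every term of $W_t$ and $W_{t-h}$, and then using Cauchy–Schwarz, gives

$$W_t-W_{t-h}\le\frac2\rho\sum_{i=0}^{2h-1}\|x_{t-i}-\bar x\|\le\frac{2\sqrt m}\rho\,\Delta_t.$$

Since $W_s=0$ for $s\le0$, telescoping in steps of $h$ yields

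$$W_t\le\frac{2\sqrt m}\rho\sum_{\substack{1\le s\le t\\ s\equiv t\ (\mathrm{mod}\ h)}}\Delta_s.$$

Now sum over $t=1,\ldots,B$. On the right, each $\Delta_s$ appears at most $\lceil B/h\rceil\le2B/h$ times. On the left, each $a_s$ with $1\le s\le B-h+1$ appears $h$ times. Therefore

$$\sum_{s=1}^{B-h+1}a_s\le\frac{4\sqrt m\,BM}{\rho h^2}\le\frac{36BM}{\rho\kappa}.$$

If $M>\rho\kappa/144$, the block contributes at least $M/2\ge\gamma\kappa/16$. Otherwise the last sum is at most $B/4$. By (2) it has at least $B/2$ terms, so $\sum_{s=1}^B(1-a_s)\ge B/4$. The block then contributes at least $\gamma\delta B/4\ge\gamma\kappa/16$. $\square$

**Lemma 3.4.** *Let $d=d(k)$ be polynomially bounded and computable in time $\mathrm{poly}(k)$, and let $j$ be uniform in $\{1,\ldots,d\}$.*

*(i) If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then for every polynomial-size guesser and infinitely many $k$, there are a circuit $V$ of size $\mathrm{poly}(k)$ with $\ell=k$, and a chain, on which the guesser succeeds with probability at most $1/4$.*

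*(ii) If one-way functions exist, then $V$ and a chain can be sampled in polynomial time so that every polynomial-time guesser succeeds with probability at most $1/4$ for all large $k$. Here $\ell$ is a fixed polynomial in $k$, independent of $d$.*

**Proof.** For (i), take satisfiable Boolean formulas $\chi_1,\ldots,\chi_d$, each encoded by $k$ bits. Let $V(i,w)=\chi_i(w)$, padded to a length that depends only on $k$. Let $\zeta_i$ consist of $i$ and the lexicographically first satisfying assignment of $\chi_i$. Suppose that, for all large $k$, some polynomial-size guesser succeeds with probability more than $1/4$ on every chain of this form.

Let $\mathcal S$ be any nonempty set of satisfiable $k$-bit formulas, and draw $\chi_1,\ldots,\chi_d$ independently and uniformly from $\mathcal S$. By averaging, there are fixed indices $j\le i$ such that the guesser, given $j$, outputs a ticket of level exactly $i$ with probability at least $1/(4d)$.

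Its input does not include $\zeta_i$. By averaging again, we may fix its coins, the formulas other than $\chi_i$, and their assignments. This leaves a circuit with input $\chi_i$ that finds satisfying assignments for at least a $1/(4d)$ fraction of $\mathcal S$. Its size is bounded by a polynomial in $k$ that does not depend on $\mathcal S$.

Start with all satisfiable $k$-bit formulas, remove those solved by this circuit, and repeat. After $4dk$ repetitions, at most $2^ke^{-k}<1$ formulas remain. Running all the circuits and checking their outputs decides satisfiability. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$.

For (ii), we use Rompel's theorem [Rom90]. If one-way functions exist, there is a signature scheme with deterministic verification such that no polynomial-time algorithm, given the verification key and signatures of messages of its choice, signs a new message with more than negligible probability.

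Generate keys with security parameter $k$, and let $\ell\ge k$ be the padded length of signatures of $k$-bit messages. Let $V(i,w)$ test whether $w$ is a signature of $i$, and form the chain by signing $1,\ldots,d$. A successful guesser signs some $i\ge j$ after seeing signatures of $1,\ldots,j-1$ only. Its success probability is therefore negligible. $\square$

## 4 The assumptions are necessary

We now show that parts (b) and (c) of Theorem 3.2 require their assumptions, even if $\mathcal P_\alpha$ is replaced by another problem.

### 4.1 Parameter setting

1. Round coordinates, and renormalize in the case of the sphere. This gives points of $\mathcal K$ indexed by $\{0,1\}^b$, with $b=O(n\log(nT))$, such that every $x\in\mathcal K$ can be rounded efficiently to one within distance $1/T$. We identify strings with these points. Rounding the comparator changes its total loss by at most $1$.

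2. In this section $B=\lceil\kappa\rceil$ and $J=\lceil T/B\rceil$, so $B^2J\le6\kappa T$. Let $L_j$ be the sum of the $g_t$ in block $j$. Its values lie in an interval of length $2B$. We write $\langle p,L_j\rangle$ for its mean under $p$, and $\mathrm{TV}$ for total variation distance.

3. A *predictor* maps the instance, the losses before block $j$, and a binary prefix $\sigma$ to a rational number $\theta_j(\sigma)\in[0,1]$. It defines a distribution $q_j$ on $\{0,1\}^b$ in which the bit following $\sigma$ is $1$ with probability $\theta_j(\sigma)$. With $b$ calls to the predictor we can sample from $q_j$ or compute $q_j(s)$.

### 4.2 Algorithm and analysis

The algorithm follows the distributions $q_j$ by maximal coupling, as in the lazy sampling of [SK21].

> **Algorithm 3** Lazy play from a predictor
>
> 1. Draw $s_1\sim q_1$.
> 2. For $j=1,\ldots,J$, play $s_j$ throughout block $j$. If $j<J$, choose $s_{j+1}$ as follows.
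>    - With probability $\min\{1,q_{j+1}(s_j)/q_j(s_j)\}$, keep $s_{j+1}=s_j$.
>    - Otherwise draw $s\sim q_{j+1}$ repeatedly, accepting each draw with probability $\max\{0,1-q_j(s)/q_{j+1}(s)\}$. Let $s_{j+1}$ be the first accepted draw.

**Theorem 4.1.** *Consider any problem as in Section 2.*

*(a) If $\mathrm{NP}\subseteq\mathrm{P/poly}$, some polynomial-size player has $\mathbb ER_T=O\big(m^{3/4}\sqrt{nT\log(nT)}\big)$ on every instance and every admissible sequence.*

*(b) Suppose one-way functions do not exist. Suppose also that a polynomial-time algorithm, given an instance and an entire admissible sequence, minimizes $\sum_tg_t$ to expected error at most $1$. Then for every sampler, some polynomial-time player attains the same bound for infinitely many $k$.*

**Proof.** Fix a loss sequence. For distributions $p_1,\ldots,p_J$ on $\{0,1\}^b$, put

$$\mathrm{err}=\sum_{j=1}^J\sum_{i=1}^b\mathbb E_{s\sim p_j}\big|\theta_j(s_{<i})-p_j(1\mid s_{<i})\big|,$$

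where $p_j(1\mid\sigma)$ is the probability under $p_j$ that the prefix $\sigma$ is followed by $1$. By Lemma 4.2 below, Algorithm 3 with a polynomial time limit satisfies

$$\mathbb E\sum_tf_t\le\sum_{j\le J}\langle p_j,L_j\rangle+2B\sum_{j<J}\mathrm{TV}(p_j,p_{j+1})+6B\,\mathrm{err}+2.\tag{3}$$

In each case we choose $p_j$ and $\theta_j$ so that (3) gives regret $4B\sqrt{bJ}+O(1)=O(\sqrt{\kappa bT})$, which is the stated bound.

*(a)* Let $p_j(s)\propto\exp\big(-\eta\sum_{i<j}L_i(s)\big)$, with $\eta=\sqrt{b/J}/(2B)$. The exponential weights bound [CBL06, Theorem 2.2] gives

$$\sum_j\langle p_j,L_j\rangle-\min_s\sum_jL_j(s)\le\frac{b\ln2}\eta+\frac{\eta J(2B)^2}8\le2B\sqrt{bJ}.$$

Also $p_{j+1}\ge e^{-2B\eta}p_j$ pointwise, so $\mathrm{TV}(p_j,p_{j+1})\le\sqrt{b/J}$. It remains to make $\mathrm{err}\le1/B$.

After division by the weight of one fixed string, all weights lie between $e^{-\sqrt{bJ}}$ and $e^{\sqrt{bJ}}$. They can therefore be rescaled and rounded, with relative error $\varepsilon$, to efficiently computable positive integers of polynomial length. The total rounded weight of the strings with a given prefix is a $\#\mathrm P$ function.

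By Stockmeyer's theorem [Sto83], every $\#\mathrm P$ function can be approximated within a factor $1+\varepsilon$ by a deterministic algorithm with a $\Sigma_2^p$ oracle, in time polynomial in the input length and $1/\varepsilon$. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, this oracle has polynomial-size circuits. Taking ratios gives a polynomial-size predictor with error $O(\varepsilon)$ at every prefix. We take $\varepsilon$ to be a small multiple of $1/(BbJ)$.

*(b)* Let $s^*$ be the rounded output of the offline minimizer on the sampled sequence. Its expected total loss exceeds the optimum by at most $2$. For $1\le j\le J+1$, let $\mathcal F_j$ consist of the instance and the loss descriptions before block $j$. Let $p_j$ be the law of $s^*$ given $\mathcal F_j$.

Following [RV16, BS19], we use the identity

$$\mathbb E\,\mathrm{KL}(p_{j+1}\|p_j)=H(s^*\mid\mathcal F_j)-H(s^*\mid\mathcal F_{j+1}).$$

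These terms sum to at most $b\ln2$. Pinsker's inequality and Cauchy–Schwarz then give

$$\mathbb E\sum_{j\le J}\mathrm{TV}(p_j,p_{j+1})\le\sqrt{bJ}.$$

Since $\mathcal F_{j+1}$ determines $L_j$,

$$\mathbb E\sum_j\big(\langle p_j,L_j\rangle-L_j(s^*)\big)=\mathbb E\sum_j\langle p_j-p_{j+1},L_j\rangle\le2B\sqrt{bJ}.$$

It remains to make $\mathbb E\,\mathrm{err}\le1/B$. We use the theorem of Impagliazzo and Luby [IL89]. Suppose one-way functions do not exist, $F_k$ is a polynomial-time computable family of functions on $\mathrm{poly}(k)$ bits, and $\varepsilon$ is inverse polynomial in $k$. Then there is a randomized polynomial-time algorithm $I$ such that, for infinitely many $k$ and uniform $U$, the pairs

$$(U,F_k(U))\qquad\text{and}\qquad\big(I(1^k,F_k(U)),F_k(U)\big)$$

are within total variation distance $\varepsilon$.

Let $U$ supply the coins of the sampler and the minimizer. Let it also supply an independent pair $(j,i)\in[J]\times[b]$, with every pair having probability at least $1/(4bJ)$. Define

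$$F_k(U)=Y=(j,i,\mathcal F_j,s^*_{<i}).$$

The bit $s^*_i$ is an efficiently computable function of $U$. Apply the same function to $I(1^k,Y)$, and average the results of $\lceil\varepsilon^{-2}\rceil$ independent runs. For infinitely many $k$, the average $\theta(Y)$ satisfies

$$\mathbb E\big|\theta(Y)-\Pr[s_i^*=1\mid Y]\big|\le2\varepsilon.$$

The player draws the coins for these runs once and reuses them in every call. Given those coins, $\theta$ is a deterministic predictor, so (3) applies. Averaging over the coins and the sampler gives $\mathbb E\,\mathrm{err}\le8bJ\varepsilon$. We take $\varepsilon\le1/(8BbJ)$. $\square$

We now supply the coupling lemma.

**Lemma 4.2.** *For an efficient deterministic predictor, Algorithm 3 can be given a polynomial time limit so that (3) holds for every loss sequence and all distributions $p_1,\ldots,p_J$.*

**Proof.** Suppose $s_j\sim q_j$, and put $v=\mathrm{TV}(q_j,q_{j+1})$. The algorithm holds and keeps a given $s$ with probability $\min\{q_j(s),q_{j+1}(s)\}$. It enters the resampling loop with probability $v$. In the loop, each draw is accepted with probability $v$, and the output has law $\max\{0,q_{j+1}-q_j\}/v$. Thus $s_{j+1}\sim q_{j+1}$, a switch has probability $v$, and the expected number of draws is at most $1$. By (1),

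$$\mathbb E\sum_tf_t\le\sum_j\langle q_j,L_j\rangle+2B\sum_{j<J}\mathrm{TV}(q_j,q_{j+1}).$$

Coupling $p_j$ and $q_j$ bit by bit shows that $\sum_j\mathrm{TV}(p_j,q_j)\le\mathrm{err}$. Replacing $q_j$ by $p_j$ therefore costs at most $2B\,\mathrm{err}$ in the first term and $4B\,\mathrm{err}$ in the second.

The expected running time is bounded by a polynomial on every input. Freeze the decision once $mT$ times that bound is exceeded. This happens with probability at most $1/(mT)$ and changes the total loss by at most $2\sqrt m\,T$. Its expected cost is at most $2$. $\square$

Call a problem *easy without memory* if a polynomial-time player has expected memoryless regret at most $\sqrt T$ on all its admissible sequences.

**Corollary 4.3.** *Fix $m=2$.*

*(a) If $\mathrm{NP}\subseteq\mathrm{P/poly}$, every problem that is easy without memory has a polynomial-size player with regret $O(\sqrt{nT\log(nT)})$. Otherwise, there is such a problem on which no polynomial-size player guarantees regret $\mathrm{poly}(n)\,T^\beta$ for any $\beta<2/3$.*

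*(b) One-way functions exist if and only if some problem that is easy without memory has a sampler against which every polynomial-time player satisfies $\mathbb ER_T/\sqrt{nT\log(nT)}\to\infty$ as $k\to\infty$.*

**Proof.** For the lower bounds, apply Theorems 3.1 and 3.2 to $\mathcal P_{1/2}$, with $T=k^r$ for a sufficiently large constant $r$. The upper bound in (a) is Theorem 4.1(a).

For the remaining direction of (b), we need an offline minimizer. Run the memoryless player on $T^2$ independent uniform draws from $g_1,\ldots,g_T$, and output a uniformly random one of her decisions. Its expected error for $\frac1T\sum_tg_t$ is at most $1/T$. Theorem 4.1(b) now applies. $\square$

## 5 Application to finance

The memory term $\Delta$ was chosen for the lower bound. We now show that the barrier can also arise from the mean reversion criterion of [AHM13]. For prices $y_t$, portfolio values $v_t=x_t^\top y_t$, memory $m=2$ and any $\lambda>0$, that criterion is

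$$f_t(x_{t-1},x_t)=(v_{t-1}+v_t)^2-\lambda(v_{t-1}^2+v_t^2).$$

Our market restricts both the portfolios and the price movements. The result does not apply to the unconstrained problem on the whole sphere.

### 5.1 Problem definition

Take $V$, $d$, $\ell$ and $E$ as in Section 3.1, and regard $(0,0^\ell)$ as a ticket of level $0$. Put $A=\lceil\sqrt d\rceil$. The market has an asset $(i,a)$ for every $0\le i\le d$ and $1\le a\le A$. It also has $n$ marker assets of price zero, and $n$ signal assets.

For every ticket $z$ and index $a$ there is one feasible portfolio $x(z,a)$. If $z$ has level $i$, this portfolio puts weight $1/\sqrt2$ on asset $(i,a)$ and weights $E(z)/\sqrt2$ on the markers. It has unit norm and holds $n+1$ assets. We call $i$ its level.

Initially $y_0(i,a)=(-1)^i$. On day $t$ the market selects a ticket $z_t$ and an index $a_t$, and sets the signal prices to $E(z_t)$. The assets $(i,a_t)$ with $i$ below the level of $z_t$ keep their prices. All other assets $(i,a)$ reverse sign. Since $v_t=\pm1/\sqrt2$,

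$$f_t(x_{t-1},x_t)=2\cdot\mathbf 1[v_t=v_{t-1}]-\lambda.$$

### 5.2 Algorithm and analysis

**Theorem 5.1.** *In these markets, polynomial-time players guarantee expected regret $2\sqrt T$ without memory and $O(T^{2/3})$ with memory. An unbounded player has regret zero. Moreover, let $T=k^r$ for any fixed integer $r\ge1$.*

*(a) If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then for infinitely many $k$, any given polynomial-size player has $\mathbb ER_T\ge T^{2/3}/10$ on some market and price sequence with $n=O(k)$.*

*(b) If one-way functions exist, one sampler forces $\mathbb ER_T\ge T^{2/3}/10$ on every polynomial-time player for all large $k$. Here $n$ is bounded by a polynomial in $k$ that does not depend on $r$.*

**Proof.** The value of a portfolio of maximum level reverses sign every day, so holding it gives zero regret.

Without memory, play $x(z,a)$ with $z$ the highest ticket seen so far and $a$ drawn uniformly each day. Regret is incurred only when the market shows a higher level, and then with probability $1/A$. Its expectation is at most $2\min\{T,d\}/A\le2\sqrt T$. A switch costs at most $2$, and the values of each $g_t$ lie in an interval of length $2$. The proof of Theorem 2.1 therefore gives $O(T^{2/3})$ with memory.

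For the lower bounds, take $d=\lfloor(T/6)^{2/3}\rfloor$ and $B=\lfloor T/d\rfloor\ge3A$, with $k$ large enough that $A\ge2$. The market shows $\zeta_j$ throughout block $j$, and $\zeta_d$ after the last block. It draws the indices $a_t$ independently and uniformly.

Say that block $j$ is anticipated if the player holds a portfolio of level at least $j$ before that block. Let $N$ be the number of anticipated blocks. As in Theorem 3.2, the player yields a guesser, so Lemma 3.4 gives chains with $\mathbb EN\le d/4$.

Put $\sigma_t=(-1)^t\sqrt2\,v_t\in\{\pm1\}$. The regret is twice the number of sign changes of $\sigma_t$. Assets of level $j$ reverse sign every day until the end of block $j$. Holding one during that block therefore gives $\sigma_t=(-1)^j$.

Let $G_j$ be the event that, on every day of block $j$, the player holds a portfolio of level below $j$ and $\sigma_t=\sigma_{t-1}$. Given the past and such a portfolio, the two values of $\sigma_t$ have probabilities $1/A$ and $1-1/A$. Hence

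$$\Pr[G_j]\le(1-1/A)^B\le e^{-3}<1/20.$$

Consider blocks $j$ and $j+1$, for odd $j<d$. Suppose that $\sigma_t$ does not change during them, and that neither block $j+1$ nor block $j+2$ is anticipated. (No portfolio has level $d+1$, so block $d+1$ counts as not anticipated.) For one $i\in\{j,j+1\}$, the constant value of $\sigma_t$ differs from $(-1)^i$. Throughout block $i$, the player then holds neither level $i$ nor a higher level, so $G_i$ occurs.

The number of sign changes is thus at least $\lfloor d/2\rfloor-N-\sum_j\mathbf 1[G_j]$. It follows that

$$\mathbb ER_T\ge2\left(\frac{d-1}2-\frac d4-\frac d{20}\right)=\frac{2d}5-1\ge\frac{T^{2/3}}{10}$$

for large $k$. For (a), we fix indices $a_t$ that attain this bound. $\square$

## 6 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, efficient memoryless learning does not suffice for the $\sqrt T$ rate of [AHM13]. The best general guarantee is then the one given by blocking, in its dependence on both $T$ and $m$. Against fixed efficient adversaries, a separation exists exactly when one-way functions do.

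Two questions remain. First, our examples are built for the purpose, and we do not know a standard learning problem with the same gap. Second, when one-way functions exist, it would be useful to find conditions beyond convexity and low-dimensional linear structure under which an efficient learner can be made to switch rarely.
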